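# Regularized Chance Constrained Problems: A Short Convergence Proof and a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the theorem of Adam and Branda on limits of stationary points of their regularization of chance constrained problems with continuously differentiable data and a finite distribution. We give a short proof, based on one linear inequality, that every such limit is a Fritz John point of the relaxed problem. Hence the limit is stationary if the Mangasarian–Fromovitz condition holds for the deterministic constraints together with the scenarios of positive limit weight. This is the condition that the original proof uses. The printed hypothesis concerns only minimal sets of scenarios, and we show by an example that the theorem is false under it. The printed hypothesis does suffice when the limit weights are binary. For affine constraints, no qualification is needed.

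**Keywords** Chance constrained programming · Regularization · Stationary points · Constraint qualifications

**Mathematics Subject Classification** 90C15 · 90C26 · 90C46

## 1 Introduction

Chance constrained problems, which go back to [1], require a random inequality to hold with a prescribed probability. For a finite distribution, they can be written with one binary variable per scenario, see [2]. Adam and Branda [3] relaxed these variables to weights in $[0,1]$ and enlarged the resulting feasible set in the spirit of Scholtes [4]. Their main result, [3, Theorem 3.1], asserts that limits of stationary points of the enlarged problems are stationary for the relaxed problem. The difficulty is to show that a scenario whose weight tends to zero carries no multiplier in the limit.

The proof in [3] rests on two auxiliary lemmas. It separates cases according to the active constraints and uses the conservation of total weight to pair a decreasing weight with an increasing one. This comparison is made twice, first to bound the multipliers and then to identify those that vanish. Branda et al. [5, Theorem 3.1] adapted the same two-stage argument to cardinality constraints. The method was extended to joint chance constraints in [6], whose proof we have not examined. A recent penalty approach to a related complementarity formulation is given in [7].

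We replace both lemmas, the pairing of weights and the boundedness argument by one observation. Along a subsequence with constant active constraints, one fixed iterate minimizes every linear function defined by the scenario multipliers over the polytope of weights. Comparing this iterate with the limit gives the required estimate, and a single passage to the limit completes the proof. From [3] we keep the feasibility argument, the rescaling of the multipliers and the idea of comparing slopes of the regularizing function. Normalizing the multipliers together with the coefficient of the objective is the classical route to Fritz John conditions, see [8, 9].

The theorem cannot be proved exactly as printed, because its constraint qualification is imposed on index sets that are too small. Example 3.1 is a counterexample. We prove the full conclusion under the qualification that the proof in [3] actually invokes, with no further restriction on the data or the regularizing functions. We also prove the printed statement when the limit weights are binary, and we show that affine constraints need no qualification.

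Section 2 introduces the relaxed problem and the constraint qualifications. Section 3 contains the theorem, its proof, the counterexample and the two complements. The affine case is proved in the Appendix.

## 2 Relaxed Problem and Optimality Conditions

Let $\xi$ take the values $\xi_1,\dots,\xi_S$ with positive probabilities $p_1,\dots,p_S$, and let $0\le\varepsilon<1$. Write $g_i:=g(\cdot,\xi_i)$ and assume that $f,g_i,h_j:\mathbb R^n\to\mathbb R$ are continuously differentiable. The chance constrained problem is

$$
\min_x\ f(x)\quad\text{s.t.}\quad P(g(x,\xi)\le0)\ge1-\varepsilon,\quad h_j(x)\le0,\ \ j=1,\dots,J. \tag{1}
$$

With the polytope of weights $C:=\{y\in[0,1]^S: p^\top y\ge1-\varepsilon\}$, its relaxation is

$$
\min_{x,y}\ f(x)\quad\text{s.t.}\quad y\in C,\quad y_i\,g_i(x)\le0\ \ \forall i,\quad h_j(x)\le0\ \ \forall j. \tag{2}
$$

For a feasible point $(\bar x,\bar y)$ of (2), put

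$$
\operatorname{supp}\bar y:=\{i:\bar y_i>0\},\qquad I_+:=\{i\in\operatorname{supp}\bar y: g_i(\bar x)=0\},\qquad J_0:=\{j:h_j(\bar x)=0\}.
$$

This point is *stationary* for (2) if there are $\lambda_i,\mu_j\ge0$ such that

$$
\nabla f(\bar x)+\sum_{i\in I_+}\lambda_i\nabla g_i(\bar x)+\sum_{j\in J_0}\mu_j\nabla h_j(\bar x)=0. \tag{3}
$$

This is system (10) of [3].

**Definition 2.1** For $I\subset\{1,\dots,S\}$, we say that MFCQ$(I)$ holds at $\bar x$ if no nontrivial nonnegative combination of the vectors

$$
\nabla g_i(\bar x)\ \ (i\in I,\ g_i(\bar x)=0),\qquad \nabla h_j(\bar x)\ \ (j\in J_0)
$$

is zero.

Call $I$ *admissible* at $\bar x$ if

$$
\{i:g_i(\bar x)<0\}\subset I\subset\{i:g_i(\bar x)\le0\}\qquad\text{and}\qquad\sum_{i\in I}p_i\ge1-\varepsilon .
$$

The hypothesis printed in [3, Theorem 3.1], namely the second part of Assumption 2.1 there, is the following.

**Assumption 2.1** MFCQ$(I)$ holds at $\bar x$ for every admissible set $I$ that is minimal with respect to inclusion.

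**Remark 2.1** The proof in [3] produces a vanishing nontrivial nonnegative combination of gradients indexed by $I_+$ and declares it incompatible with Assumption 2.1. That step needs MFCQ$(\operatorname{supp}\bar y)$, since $I_+$ need not lie in any minimal admissible set. Deleting the minimality requirement from Assumption 2.1 would repair the statement. Indeed, $\{i:g_i(\bar x)\le0\}$ is admissible and contains $\operatorname{supp}\bar y$.

## 3 Regularized Problem

For $t>0$, the regularized problem of [3] is

$$
\min_{x,y}\ f(x)\quad\text{s.t.}\quad y\in C,\quad y_i\le\phi_t(g_i(x))\ \ \forall i,\quad h_j(x)\le0\ \ \forall j. \tag{4}
$$

Here $\phi_t:\mathbb R\to(0,\infty)$ is continuously differentiable and strictly decreasing, with $\phi_t(0)=1$. Along any sequence $t\to\infty$, it satisfies

$$
\phi_t(z^t)\to0\qquad\text{whenever } z^t\to\bar z>0, \tag{5}
$$

$$
\frac{\phi_t'(z^t)}{\phi_t'(w^t)}\to0\qquad\text{whenever }\phi_t(z^t)\to0\text{ and }\phi_t(w^t)\to c>0. \tag{6}
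$$

These are conditions (12)–(15) of [3], and $\phi_t(z)=e^{-tz}$ satisfies them. Condition (6) includes that the quotient is defined for large $t$. Requiring $\phi_t(z^t)$ to tend to zero monotonically gives an equivalent condition, because every positive null sequence has a decreasing subsequence.

A feasible point $(x^t,y^t)$ of (4) is *stationary* if there are $\alpha^t\ge0$, $\gamma^t\in\mathbb R^S_+$, $\mu^t\in\mathbb R^J_+$ and $\beta^t\in\mathbb R^S$ such that, with $\lambda_i^t:=\gamma_i^t\,|\phi_t'(g_i(x^t))|$,

$$
\nabla f(x^t)+\sum_{i=1}^S\lambda_i^t\nabla g_i(x^t)+\sum_{j=1}^J\mu_j^t\nabla h_j(x^t)=0, \tag{7}
$$

$$
\gamma^t=\alpha^tp-\beta^t, \tag{8}
$$

and the complementarity conditions

$$
\begin{gathered}
\alpha^t>0\Rightarrow p^\top y^t=1-\varepsilon,\qquad \beta_i^t>0\Rightarrow y_i^t=1,\qquad \beta_i^t<0\Rightarrow y_i^t=0,\\
\gamma_i^t>0\Rightarrow y_i^t=\phi_t(g_i(x^t)),\qquad \mu_j^t>0\Rightarrow h_j(x^t)=0
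\end{gathered} \tag{9}
$$

hold. This is the Karush–Kuhn–Tucker system (16)–(21) of [3]. There the last sum in (7) is written over $J_0$. Theorem 3.1 covers that reading too, since its proof needs only $\mu_j^t=0$ for $j\notin J_0$ and large $t$.

**Theorem 3.1** *Let $(x^t,y^t)$ be stationary points of (4) converging to $(\bar x,\bar y)$ as $t\to\infty$. Then $(\bar x,\bar y)$ is feasible for (2), and there are $\lambda_0,\lambda_i,\mu_j\ge0$, not all zero, such that*

$$
\lambda_0\nabla f(\bar x)+\sum_{i\in I_+}\lambda_i\nabla g_i(\bar x)+\sum_{j\in J_0}\mu_j\nabla h_j(\bar x)=0. \tag{10}
$$

*In particular, if* MFCQ$(\operatorname{supp}\bar y)$ *holds at $\bar x$, then $(\bar x,\bar y)$ is stationary for (2).*

*Proof* By continuity, $\bar y\in C$ and $h_j(\bar x)\le0$. If $g_i(\bar x)>0$, then $0\le y_i^t\le\phi_t(g_i(x^t))\to0$ by (5), so $\bar y_i=0$. Thus $(\bar x,\bar y)$ is feasible.

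Put $N_t:=1+\sum_i\lambda_i^t+\sum_j\mu_j^t$. Pass to a subsequence along which the same constraints of (4) are active and

$$
(1,\lambda^t,\mu^t)/N_t\to(\lambda_0,\lambda,\mu)\ne0 .
$$

Then $\mu_j=0$ for $j\notin J_0$. Dividing (7) by $N_t$ and taking the limit, we obtain (10) provided that $\lambda_i=0$ for $i\notin I_+$.

Let $A:=\{i:y_i^t=\phi_t(g_i(x^t))\}$, which does not depend on $t$. For $i\notin A$ we have $\gamma_i^t=0$, so $\lambda_i=0$. For $i\in A$, the bound $y_i^t\le1$ gives $g_i(x^t)\ge0$, so by feasibility either $i\in I_+$ or $\bar y_i=0$. It remains to consider $i\in A$ with $\bar y_i=0$.

Fix one term $(x^\circ,y^\circ)$ of the subsequence. It has the same active constraints as every $(x^t,y^t)$, and $\bar y\in C$. Hence (8) and (9) give

$$
(\gamma^t)^\top(\bar y-y^\circ)=\alpha^t\,p^\top(\bar y-y^\circ)+\sum_{k=1}^S\beta_k^t\,(y_k^\circ-\bar y_k)\ \ge\ 0, \tag{11}
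$$

since each term on the right is nonnegative. Therefore

$$
y_i^\circ\gamma_i^t\ \le\ (\gamma^t)^\top y^\circ\ \le\ (\gamma^t)^\top\bar y\ \le\sum_{k\in A\cap I_+}\gamma_k^t .
$$

Multiplying by $|\phi_t'(g_i(x^t))|/N_t$ yields

$$
y_i^\circ\,\frac{\lambda_i^t}{N_t}\ \le\sum_{k\in A\cap I_+}\frac{\lambda_k^t}{N_t}\cdot\frac{\phi_t'(g_i(x^t))}{\phi_t'(g_k(x^t))}\ \longrightarrow\ 0 .
$$

The limit follows from $\lambda_k^t\le N_t$ and (6), because $\phi_t(g_i(x^t))=y_i^t\to0$ and $\phi_t(g_k(x^t))=y_k^t\to\bar y_k>0$. Since $i\in A$ and the regularizing functions are positive, $y_i^\circ>0$. Thus $\lambda_i=0$, which proves (10).

Under MFCQ$(\operatorname{supp}\bar y)$ we must have $\lambda_0>0$, and division by $\lambda_0$ gives (3). □

**Remark 3.1** Inequality (11) uses only that $\gamma^t$ is a nonnegative combination of inward normals to the constraints of $C$ that are active at $y^\circ$. Hence Theorem 3.1 and its proof remain valid for any polyhedron $C\subset[0,1]^S$, with the corresponding Karush–Kuhn–Tucker system. This covers, for instance, several chance constraints imposed simultaneously.

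The next example shows that MFCQ$(\operatorname{supp}\bar y)$ cannot be replaced by Assumption 2.1.

**Example 3.1** Take $n=3$, $S=2$, $p_1=p_2=\varepsilon=\frac12$, no constraints $h_j$, $\phi_t(z)=e^{-tz}$ and

$$
f(x)=-x_2,\qquad g_1(x)=x_1+x_2^2-x_3^2,\qquad g_2(x)=-x_1+x_2^2-x_3^2 .
$$

Put $s_t:=\sqrt{(\ln2)/t}$, $x^t:=(0,s_t,0)$ and $y^t:=(\frac12,\frac12)$. Then $\phi_t(g_i(x^t))=\frac12=y_i^t$ and $p^\top y^t=1-\varepsilon$. Choose

$$
\gamma_1^t=\gamma_2^t=\frac1{2ts_t},\qquad\alpha^t=\frac1{ts_t},\qquad\beta^t=0 .
$$

Conditions (8) and (9) hold. Since $\lambda_i^t=1/(4s_t)$, so does (7):

$$
(0,-1,0)+\frac1{4s_t}(1,2s_t,0)+\frac1{4s_t}(-1,2s_t,0)=0 .
$$

Thus $(x^t,y^t)$ is stationary for (4), and the limit is $\bar x=0$, $\bar y=(\frac12,\frac12)$.

The minimal admissible sets at $\bar x$ are $\{1\}$ and $\{2\}$. The gradients $\nabla g_i(0)=(\pm1,0,0)$ are nonzero, so Assumption 2.1 holds. However, (3) fails, because the second component of its left-hand side equals $-1$ for all multipliers.

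The limit is not stationary in the sense of the Fréchet normal cone either. The points $((0,s,s),\bar y)$ with $s\ge0$ are feasible for (2) and have objective value $-s$.

The example has fractional limit weights and nonlinear constraints. The last two results show that any counterexample must have both features.

**Corollary 3.1** *In the setting of Theorem 3.1, let Assumption 2.1 hold and let $\bar y\in\{0,1\}^S$. Then $(\bar x,\bar y)$ is stationary for (2).*

*Proof* Use the subsequence and multipliers from the proof of Theorem 3.1. It suffices to find a minimal admissible set containing $\{i:\lambda_i>0\}$, since Assumption 2.1 then forces $\lambda_0>0$. If $\lambda=0$, any minimal admissible set will do, and one exists by Remark 2.1.

Otherwise, $\gamma_i^t>0$ for some $i$ and all large $t$. Then $y_i^t>0$, so $\beta_i^t\ge0$, and (8) gives $\alpha^t>0$. Hence $p^\top\bar y=1-\varepsilon$. If $g_k(\bar x)<0$, then $k\notin A$, so $\beta_k^t=\alpha^tp_k>0$ and $\bar y_k=1$. Together with feasibility, this shows that $\operatorname{supp}\bar y$ is admissible. As $\bar y$ is binary, this set has probability exactly $1-\varepsilon$ and is therefore minimal. It contains $I_+$, and hence every $i$ with $\lambda_i>0$. □

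The corollary covers all $\bar y$ for which (3) is derived as a necessary condition in [3, Theorem 2.2], since these are indicator vectors of minimal admissible sets. The affine case, which [3, Theorem 3.1] does not treat separately, is proved in the Appendix.

**Proposition 3.1** *In the setting of Theorem 3.1, let all $g_i$ and $h_j$ be affine. Then $(\bar x,\bar y)$ is stationary for (2), without any constraint qualification.*

## 4 Conclusions

The convergence theorem of Adam and Branda follows from the linear inequality (11) and one normalization of the multipliers. Limits of stationary points of (4) always satisfy the Fritz John condition (10). They are stationary for (2) under MFCQ$(\operatorname{supp}\bar y)$, or when the constraints are affine. The printed qualification on minimal scenario sets suffices for binary limit weights, but not in general.

## Appendix

The proof below uses the signs of the constraint values along the sequence, in the spirit of the pseudonormality arguments of [10].

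*Proof of Proposition 3.1* Keep the notation of the proof of Theorem 3.1, and let $a_i$ and $b_j$ be the constant gradients of $g_i$ and $h_j$. Put

$$
V:=\{i\in A:\bar y_i=0\},\qquad B:=\{k\in A:y_k^\circ<\bar y_k\},\qquad L_t:=\sum_{k\in B}\lambda_k^t .
$$

Then $B\subset A\setminus V\subset I_+$. Inequality (11) gives $y_i^\circ\gamma_i^t\le\sum_{k\in B}\gamma_k^t$ for $i\in V$. Multiplying by $|\phi_t'(g_i(x^t))|$ and using (6), we obtain

$$
\sum_{i\in V}\lambda_i^t\le\delta_tL_t\qquad\text{for some }\delta_t\to0. \tag{12}
$$

Let $d:=x^\circ-\bar x$. For $k\in A\setminus V$ we have $a_k^\top d=g_k(x^\circ)\ge0$. The inequality is strict for $k\in B$, because then $y_k^\circ<1$. If $\mu_j^t>0$, then $h_j$ is active along the whole subsequence, so $h_j(x^\circ)=h_j(\bar x)=0$ and $b_j^\top d=0$.

Taking the inner product of (7) with $d$, we therefore find constants $c,M>0$ such that

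$$
cL_t\ \le\sum_{k\in A\setminus V}\lambda_k^t\,a_k^\top d\ =\ -\nabla f(x^t)^\top d-\sum_{i\in V}\lambda_i^t\,a_i^\top d\ \le\ M(1+\delta_tL_t).
$$

Hence $L_t$ is bounded, and (12) gives $\lambda_i^t\to0$ for all $i\in V$.

By (7), the vectors $-\nabla f(x^t)-\sum_{i\in V}\lambda_i^ta_i$ lie in the convex cone generated by $a_k$, $k\in I_+$, and $b_j$, $j\in J_0$. A finitely generated convex cone is closed, so it contains their limit $-\nabla f(\bar x)$. This is (3). □

## References

1. Charnes, A., Cooper, W.W., Symonds, G.H.: Cost horizons and certainty equivalents: an approach to stochastic programming of heating oil. Manag. Sci. **4**(3), 235–263 (1958)
2. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**(2), 674–699 (2008)
3. Adam, L., Branda, M.: Nonlinear chance constrained problems: optimality conditions, regularization and solvers. J. Optim. Theory Appl. **170**(2), 419–436 (2016)
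4. Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. **11**(4), 918–936 (2001)
5. Branda, M., Bucher, M., Červinka, M., Schwartz, A.: Convergence of a Scholtes-type regularization method for cardinality-constrained optimization problems with an application in sparse robust portfolio optimization. arXiv:1703.10637 (2017)
6. Adam, L., Branda, M., Heitsch, H., Henrion, R.: Solving joint chance constrained problems using regularization and Benders' decomposition. Ann. Oper. Res. **292**(2), 683–709 (2020)
7. Li, Z., Jiang, N., Jiang, R.: Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129 (2026)
8. Mangasarian, O.L., Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl. **17**, 37–47 (1967)
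9. McShane, E.J.: The Lagrange multiplier rule. Am. Math. Mon. **80**(8), 922–925 (1973)
10. Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. J. Optim. Theory Appl. **114**(2), 287–343 (2002)
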